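# From Tail Rigidity to an Exact Consistency Criterion: Semi-Implicit Variational Inference in Polynomial Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-implicit variational inference (SIVI) maximizes an evidence bound computed from $K$ sampled kernels, but returns an infinite mixture. The returned mixture can be accurate even when the bound is loose. We determine exactly when it is accurate for posteriors whose log-densities are polynomials of bounded degree in a fixed dimension. The kernels are Gaussian, and their covariances and mixing law are unrestricted.

For $K\to\infty$, the following are equivalent: the output is consistent in total variation; the optimized bound is asymptotically tight; and $K$ times an explicit local posterior mass diverges in probability. Necessity holds for every fit with bounded optimization error.

In well-specified polynomial regression with Gaussian noise and prior, the criterion becomes a threshold with a rational exponent in the sample size $n$. For a linear network with $L\ge2$ square layers of width $H$, isotropic inputs and invertible truth, SIVI is consistent if and only if $K/n^{(L-1)H^2/4}\to\infty$. If this ratio tends to zero and the Gaussian prior is generic, fits with vanishing optimization error have total-variation error tending to one. We also find the threshold for square reduced-rank regression.

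## 1. Introduction

Semi-implicit variational inference [20] approximates a posterior by mixing a tractable kernel over a distribution that can only be sampled. Training replaces the mixture by an average of $K$ sampled kernels. The kernels are drawn afresh at each step, and the final approximation is the whole mixture. One may therefore hope that a small $K$ suffices for posteriors that no $K$-component mixture can represent. Singular models are a natural test, because their posteriors concentrate along curved sets of equivalent parameters.

Plummer [16] develops an approximation, optimization and statistical framework for SIVI. There, contraction and coverage pass from the posterior to the approximation once their total-variation distance vanishes. That paper proposes the schedule $K\gg n$ under uniform moment conditions on importance weights. It leaves open a theory joining finite-$K$ bias with singular geometry and real log canonical thresholds (RLCTs). We give a necessary and sufficient condition for the total-variation distance to vanish in polynomial models.

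*Our contributions.* Theorem 5.3 is the main result. It applies to every sequence of targets with polynomial log-densities of bounded degree, with no statistical assumptions. For $K\to\infty$, the SIVI output is consistent exactly when the optimized bound is tight, and exactly when some $K$-component Gaussian mixture is consistent. Both conditions are equivalent to an explicit geometric one. The equivalence fails for general targets (Counterexample 7.1).

For polynomial regression, Theorem 6.1 turns the criterion into a threshold in $n$. Theorem 6.2 is a strong converse: for a generic Gaussian prior, and under a curvature condition, the output below the threshold is asymptotically singular to the posterior. Theorem 6.3 computes the threshold for curved manifolds of true parameters, deep linear networks and square reduced-rank regression.

*Positioning and scope.* We study the bound of Yin and Zhou [20], rather than the data-averaged surrogate written in [16]. We optimize over all mixing laws, so network capacity plays no role. A lower bound for $K$-component mixtures, or for the optimal evidence gap, does not by itself constrain the infinite mixture that SIVI returns. Our proof constrains it through two opposing effects. Near-optimality keeps the kernels from being narrow. A tail inequality shows that an accurate mixture must use kernels on which the log-density is almost quadratic.

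*Variational inference in singular models.* Watanabe [18] expresses the evidence through the RLCT $\lambda$ and its multiplicity $m$. Aoyagi and Watanabe [2] compute both for reduced-rank regression, and Nakajima and Watanabe [13] analyze the factorized variational solution there. Bhattacharya, Pati and Plummer [3] show that mean-field inference recovers $\lambda$ in normal-crossing coordinates, and Wei and Lau [19] build flows on this idea. Pham, Le and Ho [15] obtain limit laws for mean-field inference in overfitted mixtures. We know of no earlier characterization of SIVI consistency in singular models.

*Mixtures and semi-implicit objectives.* The entropy gain of a $K$-component mixture is at most $\log K$ [8]. The representation of the SIVI bound by random mixtures appears in [12]. Lu, Stuart and Weber [11] study Gaussian mixtures for low-temperature targets with nondegenerate modes, and Nguyen [14] studies their forward Kullback–Leibler closure. Other semi-implicit methods avoid the $K$-sample bound [17, 21], and our converses do not apply to them.

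*Tails and tame geometry.* In [16], a tail event separates a heavy-tailed target from a light-tailed family. We use a tail event in the opposite direction, since a Gaussian kernel is too heavy-tailed for a potential of degree above two. To make the argument uniform, we borrow a device from Katz and Rogers's work on the Kakeya problem [9]. One selects segments semialgebraically, uses that the resulting Jacobian is polynomial along each segment, and bounds the multiplicity of the map.

Sections 2 and 3 fix notation and assumptions. Sections 4–6 treat the approximation, optimization and statistical layers. Section 7 gives counterexamples and Section 8 concludes. Full proofs are in the appendices.

## 2. Notation and Background

*Notation.* We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $|A|$ for Lebesgue measure, and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. Positive constants $c,C$ may change between lines and never depend on $n$ or $K$.

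*Semi-implicit families.* A *kernel* is a Gaussian density $k=\mathcal N(\mu,M^2)$ with $M$ positive definite. A *mixing law* $\nu$ is a probability measure on kernels, and its *output* is $q_\nu=\int k\,d\nu$.

Draw $k_1,\dots,k_K$ independently from $\nu$, let $Y\sim k_1$, and put $\hat q=K^{-1}\sum_jk_j$. For a posterior $p$, the SIVI bound equals the log evidence minus the gap
$$G_K(\nu)=\mathbb E\log\frac{\hat q(Y)}{p(Y)}=\mathbb E\,\mathrm{KL}(\hat q\|p).$$
The second equality follows from exchangeability. Our $K$ is $K+1$ in [20]. Two applications of Jensen's inequality give
$$\mathrm{KL}(q_\nu\|p)\le G_K(\nu)\le\mathbb E\log\frac{q_\nu(Y)+k_1(Y)/K}{p(Y)}.\tag{2.1}$$
Put $G_K^*=\inf_\nu G_K(\nu)$. The *optimization error* of $\nu$ is $G_K(\nu)-G_K^*$.

*Tame geometry.* "Definable" means definable in the real exponential field, which is o-minimal [22]. In a *definable family*, sets and maps are given by one formula with varying real parameters. We use the following standard facts [6].

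- **(T1)** A point can be chosen definably from each nonempty member of a definable family. A definable map on a subset of $\mathbb R^d$ is $C^1$ on an open definable subset of full measure.
- **(T2)** The finite members of a definable family have bounded cardinality. Definable sets are finite unions of $C^1$ cells, and $\dim(\bar A\setminus A)<\dim A$ for nonempty $A$.
- **(T3)** Let $T$ belong to a definable family of maps from sets of dimension at most $d$ into $\mathbb R^d$. Then $\int f(T)\,|\mathrm{Jac}\,T|\le C\int f$ for all measurable $f\ge0$.

Fact (T3) follows from the area formula and (T2), because almost every fibre is finite.

We also use the Carbery–Wright inequality [5]. If $\zeta$ has a log-concave density and $Q\ne0$ is a polynomial of degree at most $D$, then
$$\mathbb P\{|Q(\zeta)|\le\eta\,\|Q(\zeta)\|_{L^2}\}\le C_D\,\eta^{1/D}.\tag{2.2}$$

## 3. Setup and Assumptions

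### 3.1 Polynomial targets

**Assumption 3.1 (Polynomial potential).** Each target is a probability density $p=e^{-U}$ on $\mathbb R^d$, where $U$ is a polynomial of degree at most $D$. The integers $d$ and $D$ are fixed, and the coefficients are unrestricted.

Call a positive definite matrix $M$ *admissible at* $\theta$ if $|U-U(\theta)|\le1$ on $\theta+M\mathbb B$. Define
$$v(\theta)=\sup\{\det M: M\text{ admissible at }\theta\},\qquad \rho(\theta)=p(\theta)\,v(\theta).$$
We call $\rho$ the *local mass*. Up to constants, it is the posterior probability of the largest ellipsoid centred at $\theta$ on which the density is nearly constant. In particular $0<\rho\le C$. Both functions are definable, with the coefficients of $U$ as parameters.

For a kernel $k$, put $U_k(u)=U(\mu+Mu)$, and let $\mathrm{osc}_L(k)$ be the oscillation of $U_k$ on $L\mathbb B$. By equivalence of norms on polynomials, the homogeneous parts of $U_k$ satisfy
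$$\|U_k^{(j)}\|\le C\,L^{-j}\,\mathrm{osc}_L(k),\qquad 1\le j\le D.\tag{3.1}$$
Consequently, if $\mathrm{osc}_1(k)\le T$ and $y\in\mu+TM\mathbb B$, then
$$|U(y)-U(\mu)|\le C_T,\qquad \det M\le C_T\,v(y),\qquad \big|\mathrm{KL}(k\|p)+\log\big(p(\mu)\det M\big)\big|\le C_T.\tag{3.2}$$

### 3.2 Statistical model

**Assumption 3.2 (Polynomial regression).** We observe $n$ independent copies of $(X,\,F(X,\theta_0)+\epsilon)$, where $\epsilon$ is a standard Gaussian vector independent of $X$. The map $\theta\mapsto F(X,\theta)$ is a polynomial of bounded degree with square-integrable coefficients. The prior is a nondegenerate Gaussian on $\mathbb R^d$, and
$$R(\theta)=\mathbb E\,|F(X,\theta)-F(X,\theta_0)|^2$$
is not identically zero.

This covers linear and polynomial neural networks, matrix and tensor factorization, and phase retrieval. The posteriors $p_n$ satisfy Assumption 3.1.

Write $W=\{R=0\}$ and $V_n=nR+|\theta|^2$. Let $\bar p_n\propto e^{-V_n}$ be the population posterior, with local mass $\bar\rho_n$. The RLCT and its multiplicity are determined by
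$$\int e^{-V_n}\asymp z_n:=n^{-\lambda}(\log n)^{m-1}.$$
Lemma C.1 verifies this expansion on the unbounded parameter space.

## 4. Approximation Layer

Assumption 3.1 holds throughout Sections 4 and 5. Constants are uniform over all targets with the given $d$ and $D$.

### 4.1 Tail rigidity

For $L\ge1$ and $t>0$, define the descent set
$$\mathcal D(L,t)=\{y:\ \text{for some }w,\ \ U(y+\tau w)\le U(y)-t\ \text{ for all }\tau\in[1-1/L,1]\}.$$
Both the direction and the length of $w$ may depend on $y$.

**Lemma 4.1 (Descent inequality).** $p(\mathcal D(L,t))\le CL^de^{-t}$.

**Theorem 4.2 (Tail rigidity).** For every mixing law $\nu$, every $L\ge1$ and every $t>0$,
$$\nu\{k:\mathrm{osc}_L(k)\ge t\}\le Ce^{L^2/2}\big(e^{-t/2}+\mathrm{TV}(q_\nu,p)\big).$$
In particular, suppose $\mathrm{TV}(q_{\nu_n},p_n)\to0$ and draw $k\sim\nu_n$. Then $\mathrm{osc}_1(k)=O_P(1)$, and the terms of $U_k$ of degree at least three tend to zero in probability.

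*Sketch.* A kernel with large oscillation gives mass at least $ce^{-L^2/2}$ to one descent set, the same for all such kernels. The target gives that set mass at most $Ce^{-t/2}$.

### 4.2 A uniform approximate identity

Long, thin kernels with varying orientations could pile up on a small set. The next lemma excludes this when they are chosen definably.

**Lemma 4.3 (No compression).** Let $\vartheta$ have density $\sigma$, and let $\zeta$ be an independent vector with a fixed log-concave density. Let $\Xi$ belong to a definable family of matrix-valued maps. If $Y=\vartheta+\Xi(\vartheta)\zeta$ has density $q$, then
$$\mathbb P\{q(Y)>t\,\sigma(\vartheta)\}\le Ct^{-1/(2d)},\qquad t\ge1.$$
The constant depends only on the family and the law of $\zeta$.

By (T1), fix a definable admissible choice $M(\theta)$ with $\det M(\theta)\ge v(\theta)/2$. Suppose $p\{\rho\ge s\}\ge1/2$, and put $\sigma_s=p(\cdot\mid\rho\ge s)$. For $0<\delta\le1$, let $\nu_{s,\delta}$ be the law of $\mathcal N(\vartheta,\delta^2M(\vartheta)^2)$ when $\vartheta\sim\sigma_s$.

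**Proposition 4.4 (Approximate identity).** $\mathrm{TV}(q_{\nu_{s,\delta}},\sigma_s)\le C\delta$.

*Sketch.* Move each point along a segment in its own ellipsoid. Both the change of volume and the volume swept by the discontinuities of $M$ are at most linear in the time elapsed.

## 5. Optimization Layer

### 5.1 The optimal gap and the fitted kernels

**Proposition 5.1 (Attainable gaps).**

1. If $p\{\rho\ge s\}\ge1/2$, then $G_K^*\le\log^+\frac1{Ks}+C$.
2. If $K_n\rho_n\to\infty$ in $p_n$-probability, then $G_{K_n}^*\to0$.

**Lemma 5.2 (Kernels of a near-maximizer).** If $\nu$ has optimization error $\Delta$, then for every $t>0$,
$$\nu\{k:\mathrm{KL}(k\|p)\ge G_K^*+\log K+t\}\le\frac{\Delta+\log2}{t}.$$

### 5.2 The consistency criterion

**Theorem 5.3 (Exact criterion).** Let $p_n$ satisfy Assumption 3.1, with local masses $\rho_n$. Suppose that $K_n\to\infty$, or that $\rho_n\to0$ in $p_n$-probability. The following are equivalent.

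- **(a)** $K_n\rho_n\to\infty$ in $p_n$-probability.
- **(b)** $G_{K_n}^*\to0$.
- **(c)** Every sequence $\nu_n$ with optimization error $o(1)$ has $\mathrm{TV}(q_{\nu_n},p_n)\to0$.
- **(d)** Some sequence $\nu_n$ with optimization error $O(1)$ has $\mathrm{TV}(q_{\nu_n},p_n)\to0$.
- **(e)** Some mixtures $q_n$ of at most $K_n$ Gaussians, with arbitrary weights, have $\mathrm{TV}(q_n,p_n)\to0$.

*Sketch.* The main implication is (d)⇒(a). Where (a) fails, Lemma 5.2 makes the kernels comparable in volume to the largest admissible ellipsoids. Theorem 4.2 makes the potential almost quadratic on them. Together these facts place the kernels at nondegenerate modes. There are boundedly many such modes, and the ones that occur carry too little mass.

### 5.3 An exchange principle

Far below the threshold, mass can be moved to better kernels at negligible cost in entropy.

**Lemma 5.4 (Exchange).** Suppose $K_n\rho_n\to0$ in $p_n$-probability and $\nu_n$ has optimization error $o(1)$. Fix $T$ and numbers $b_n$. Let $A_n$ be the union of the ellipsoids $\mu+TM\mathbb B$ over all kernels with $\mathrm{osc}_1(k)\le T$ and $\mathrm{KL}(k\|p_n)\le b_n$. If $\liminf p_n(A_n)>0$, then
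$$\nu_n\{k:\mathrm{KL}(k\|p_n)>b_n+\eta\}\to0\quad\text{for every }\eta>0.$$

## 6. Statistical Layer

Assumption 3.2 now holds, $K_n$ is deterministic, and fits are measurable functions of the data and the prior. We call SIVI *consistent* if every sequence of fits with optimization error $o_P(1)$ has $\mathrm{TV}(q_{\nu_n},p_n)\to0$ in probability. We call it *inconsistent* if no sequence with optimization error $O_P(1)$ has this property.

### 6.1 The form of the threshold

**Theorem 6.1 (Threshold in the sample size).** There is a rational $\kappa\ge0$, and one of the two conditions
$$\text{(I)}\quad \frac{K_n}{n^\kappa(\log n)^{m-1}}\to\infty,\qquad\qquad\text{(II)}\quad\liminf_n\frac{\log K_n}{\log n}\ge\kappa,$$
with the following property. For every $K_n\to\infty$, SIVI is consistent if the condition holds and inconsistent otherwise. The exponent and the choice of condition depend only on $R$. If $m=1$, the condition is (I).

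Appendix C.2 reads $\kappa$ from a simultaneous resolution of singularities of $R$ and an ellipsoid-volume function.

### 6.2 Collapse for generic priors

Inconsistency alone allows a small limiting error. The next theorem gives conditions under which the error is as large as possible.

**Theorem 6.2 (Strong converse).** Suppose $K_n\bar\rho_n\to0$ in $\bar p_n$-probability. Suppose also that no weak limit point of $\bar p_n$ charges an affine subspace contained in $W$, single points included. Draw the prior mean and covariance once from an absolutely continuous distribution, independently of the data. Then every sequence of fits with optimization error $o_P(1)$ satisfies
$$\mathrm{TV}(q_{\nu_n},p_n)\to1\quad\text{in probability}.$$

*Sketch.* By Lemma 5.4, the limiting moments of the kernels that meet the posterior form a monotone set-valued function of the prior's natural parameter. Such a function is single-valued almost everywhere. These kernels therefore converge to one Gaussian, which is singular to the limiting posterior.

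### 6.3 Explicit thresholds

**Theorem 6.3 (Three classes of models).** Define $K_n^*$ as follows, assuming $\mathbb EXX^\top=I$ in cases 2 and 3.

1. *Curved manifolds.* Suppose $W$ is a submanifold of dimension $d_0\ge1$ on which $\nabla^2R$ has rank $d-d_0$. Suppose each component of $W$ has a point with a nondegenerate second fundamental form in some normal direction. This is automatic if $W$ is compact. Put
$$K_n^*=n^{d_0/4}.$$
2. *Deep linear networks.* Let $F(x,\theta)=A_L\cdots A_1x$ with $L\ge2$ and $A_i\in\mathbb R^{H\times H}$, and let the true product be invertible. Put
$$K_n^*=n^{(L-1)H^2/4}.$$
3. *Reduced-rank regression.* Let $F(x,\theta)=ABx$ with $A\in\mathbb R^{N\times H}$, $B\in\mathbb R^{H\times N}$ and $1\le H\le N$. Let the true rank be $r\le H$. Put
$$K_n^*=n^{\lfloor(H+r)^2/4\rfloor/2-r^2/4}\times\begin{cases}1,&H+r\text{ even},\\ \log n,&H+r\text{ odd}.\end{cases}$$

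For any $K_n\ge1$, SIVI is consistent if $K_n/K_n^*\to\infty$ and inconsistent otherwise. If $K_n/K_n^*\to0$, Theorem 6.2 applies in cases 1 and 2, and in case 3 when $r\ge1$ and $H\ge2$.

## 7. Counterexamples

**Counterexample 7.1 (General targets).** Let $p$ be an equal mixture of $N$ unit Gaussians on the line. Fix $N$ and let the separation of the centres grow. A Gaussian with bounded divergence from $p$ has bounded variance and sits at one centre, so $\inf_k\mathrm{KL}(k\|p)\to\log N$. Since $\hat q\ge k_1/K$, we get $G_K^*\ge\log(N/K)-o(1)$.

The uniform law on the components has output exactly $p$. Its gap is at most $\log(1+N/K)$ by (2.1). Take $K\to\infty$ and $N/K\to\infty$, with separations growing fast enough. Then (d) of Theorem 5.3 holds and (b) fails.

**Counterexample 7.2 (Gaussian targets).** If $p_n$ is Gaussian and $K_n=1$, then (b) holds and (a) fails. The requirement that $K_n\to\infty$ or $\rho_n\to0$ therefore cannot simply be dropped.

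**Counterexample 7.3 (The schedule $K\gg n$).** A three-layer linear network of width two with invertible truth has $K_n^*=n^2$. With $K_n\asymp n^{3/2}$, SIVI is inconsistent for every Gaussian prior. For a generic prior and vanishing optimization error, its total-variation error tends to one.

## 8. Discussion and Outlook

For polynomial targets and growing $K$, the $K$-sample bound makes the infinite mixture consistent only when a $K$-component mixture could already be consistent. In the examples, the required $K$ is a power of $n$ whose exponent grows with the number of redundant parameters. The difficulty lies in the objective. Proposition 4.4 shows that the family always contains accurate outputs.

The results concern global near-maximizers in fixed dimension, and the constants are not explicit. They do not cover diagonal kernels or non-polynomial likelihoods. When $K_n/K_n^*$ has a positive finite limit, we prove inconsistency but do not identify the limiting output.

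## Appendix A. Proofs for Section 4 (Approximation Layer)

### A.1 Proof of Lemma 4.1

Choose a witness $w(y)$ definably on $\mathcal D=\mathcal D(L,t)$. After discarding a null set, $w$ is $C^1$. Put $T_\tau(y)=y+\tau w(y)$ and $J_\tau=\det(I+\tau\nabla w)$.

For each $y$, $J_\tau(y)$ is a polynomial in $\tau$ of degree at most $d$, and $J_0=1$. Equivalence of norms on the interval $[1-1/L,1]$ gives
$$1\le CL^{d+1}\int_{1-1/L}^1|J_\tau(y)|\,d\tau.$$
On this interval $p(y)\le e^{-t}p(T_\tau y)$. Multiply by $p(y)$, integrate, and apply (T3):
$$p(\mathcal D)\le CL^{d+1}e^{-t}\int_{1-1/L}^1\int_{\mathcal D}p(T_\tau y)\,|J_\tau(y)|\,dy\,d\tau\le CL^de^{-t}.\qquad\square$$

### A.2 Proof of Theorem 4.2

Suppose $\Omega=\mathrm{osc}_L(k)\ge t$. Let $u_+$ maximize and $u_-$ minimize $U_k$ on $L\mathbb B$. By (3.1), $|\nabla U_k|\le C\Omega/L$ on this ball. Hence there is a constant $c_0\in(0,1)$ such that $|U_k-U_k(u_\pm)|\le\Omega/4$ on
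$$N_\pm=L\mathbb B\cap(u_\pm+c_0L\mathbb B).$$

For $u\in N_+$, the last fraction $c_0/2$ of the segment from $u$ to $u_-$ lies in $N_-$. Therefore $\mu+Mu\in\mathcal D:=\mathcal D(2/c_0,t/2)$. The standard Gaussian measure of $N_+$ is at least $ce^{-L^2/2}$. Integrating over $k$ and using Lemma 4.1 gives
$$ce^{-L^2/2}\,\nu\{\mathrm{osc}_L\ge t\}\le q_\nu(\mathcal D)\le Ce^{-t/2}+\mathrm{TV}(q_\nu,p).$$

Taking $L=1$ proves tightness of $\mathrm{osc}_1$. Taking $t=2L^2$ and using (3.1) shows that the terms of degree at least three have norm at most $C/L$, outside probability $Ce^{-L^2/2}+o(1)$. Now let $L\to\infty$. $\square$

### A.3 Proof of Lemma 4.3

Let $J(y,\zeta)$ be the Jacobian determinant of $y\mapsto y+\Xi(y)\zeta$. Applying (T3) for each $\zeta$ gives
$$\mathbb E\left[\frac{q(Y)}{\sigma(\vartheta)}\,|J(\vartheta,\zeta)|\right]\le C\int q=C.$$
For almost every $y$, $J(y,\cdot)$ is a polynomial of degree at most $d$ with $J(y,0)=1$. Its $L^2$ norm under the law of $\zeta$ is therefore at least $c$. By (2.2), $\mathbb P\{|J|<t^{-1/2}\}\le Ct^{-1/(2d)}$. By Markov's inequality, the event that $|J|\ge t^{-1/2}$ and $q(Y)>t\sigma(\vartheta)$ has probability at most $Ct^{-1/2}$. $\square$

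### A.4 Proof of Proposition 4.4

We identify densities with measures and write $\|\cdot\|_1$ for the total mass of the variation of a measure.

Let $A$ be bounded and open, and let $w:A\to\mathbb R^d$ be bounded and $C^1$, both from a fixed definable family. Put $T_t=\mathrm{id}+tw$. Suppose a closed set $S$ contains $T_t(A)$ for all $t\in[0,1]$. We first prove
$$\|(T_t)_\#1_A-1_A\|_1\le Ct\,|S|,\qquad0\le t\le1.\tag{A.1}$$

**Step 1 (Change of volume).** Let $J_t=\det\nabla T_t$. By (T3), $\int_A|J_\tau|\le C|S|$ for each $\tau\in[0,1]$. Since $J_t$ is a polynomial in $t$ with $J_0=1$, we have $|J_t-1|\le Ct\int_0^1|J_\tau|\,d\tau$. Thus $\int_A|J_t-1|\le Ct|S|$.

**Step 2 (The swept frontier).** Let $\Gamma$ be the graph of $w$ and $\partial\Gamma=\bar\Gamma\setminus\Gamma$. By (T2), $\dim\partial\Gamma\le d-1$. Define $\Psi:\partial\Gamma\times[0,1]\to S$ by $\Psi(\theta,w,\tau)=\theta+\tau w$, and let $E_t=\Psi(\partial\Gamma\times[0,t])$.

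Cells of dimension below $d-1$ sweep null sets. On a cell of dimension $d-1$, the Jacobian of $\Psi$ is the absolute value of a polynomial in $\tau$ of degree at most $d-1$. The area formula, equivalence of norms and (T3) give
$$|E_t|\le\int_{\partial\Gamma}\int_0^t|\mathrm{Jac}\,\Psi|\le Ct\int_{\partial\Gamma}\int_0^1|\mathrm{Jac}\,\Psi|\le Ct|S|.$$

**Step 3 (Covering).** Fix $y\in A\setminus E_t$. The set $\{(\theta,\tau)\in A\times[0,t]:T_\tau\theta=y\}$ is compact. Indeed, along any sequence in it, a subsequence of $(\theta,w(\theta))$ converges in $\bar\Gamma$. The limit cannot lie in $\partial\Gamma$, because $y\notin E_t$.

Choose an open set with compact closure in $A$ that contains all these $\theta$. By homotopy invariance of the Brouwer degree [10], $T_t$ has degree one at $y$ on this open set. In particular $y\in T_t(A)$.

The area formula now gives $(T_t)_\#(|J_t|1_A)\ge1_{A\setminus E_t}$. Since $(T_t)_\#1_A$ and $1_A$ have equal mass,
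$$\|(T_t)_\#1_A-1_A\|_1\le2|E_t|+2\int_A|J_t-1|.$$
This proves (A.1).

We may drop boundedness, openness and differentiability. To do so, discard a null set using (T1), restrict to $|\theta|+|w(\theta)|<N$, and let $N\to\infty$. The constant is unchanged as $N$ varies, because $N$ is one more parameter of the family.

**Step 4 (Integration over levels).** Take $w(\theta)=M(\theta)\omega$ for a unit vector $\omega$. By admissibility, (A.1) applies to $A_r=\{\rho\ge s,\ U\le r\}$ and $S_r=\{U\le r+1\}$. Moreover,
$$p\,1_{\{\rho\ge s\}}=\int_{\mathbb R}e^{-r}1_{A_r}\,dr,\qquad\int_{\mathbb R}e^{-r}|S_r|\,dr=e.$$
Hence $\|(T_t)_\#\sigma_s-\sigma_s\|_1\le Ct$ for $t\le1$, and trivially also for $t>1$. Put $t=\delta|u|$ and $\omega=u/|u|$, and average over a standard Gaussian $u$. $\square$

## Appendix B. Proofs for Section 5 (Optimization Layer)

For nonnegative integrable $f$, put $\Phi(f)=\int f\log(f/p)$. This functional is convex, superadditive and bounded below by $-1/e$. For a probability density $f$,
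$$\Phi(\alpha f)=\alpha\,\mathrm{KL}(f\|p)+\alpha\log\alpha.$$

### B.1 Proof of Proposition 5.1

Use $\nu_{s,\delta}$, with output $q$, and write $Y=\vartheta+\delta M(\vartheta)u$. Put
$$Z=\frac{q(Y)+k_1(Y)/K}{p(Y)},\qquad S=\frac{q(Y)}{\sigma_s(\vartheta)}.$$
We have $\sigma_s\le2p$ and $k_1(Y)\le C\delta^{-d}/v(\vartheta)\le C\delta^{-d}p(\vartheta)/s$. By (3.1), $|U(Y)-U(\vartheta)|\le C(1+|u|)^D$. Therefore
$$Z\le\Big(2S+\frac{C}{\delta^dKs}\Big)\exp\{C(1+|u|)^D\}.$$
Lemma 4.3 bounds $\mathbb E(\log^+S)^2$ uniformly, and (2.1) gives $G_K^*\le\mathbb E\log Z$. Part 1 follows by taking $\delta=1$.

For part 2, choose $t_n\to\infty$ with $p_n\{K_n\rho_n\ge t_n\}\to1$. Put $s=t_n/K_n$ and $\delta=t_n^{-1/(2d)}$. Proposition 4.4 gives $\mathrm{TV}(q,p_n)\to0$, so $q(Y)/p_n(Y)\to1$ in probability. The second term of $Z$ tends to zero in probability, because $\delta^dK_ns\to\infty$. Thus $Z\to1$ in probability. Since $\log^+Z$ is bounded in $L^2$, we conclude that $\mathbb E\log^+Z\to0$. $\square$

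### B.2 Proof of Lemma 5.2

Write $\nu=\alpha\nu_1+(1-\alpha)\nu_0$, where $\nu_1$ is $\nu$ conditioned on the set in the statement. Generate each $k_j$ by drawing one kernel from $\nu_1$, one from $\nu_0$, and an independent Bernoulli label that selects between them. Split $\hat q=f_1+f_0$ according to the labels.

Given all the drawn kernels, $f_1$ has mean $\alpha\hat q_1$ and $f_0$ has mean $(1-\alpha)\hat q_0$. Here $\hat q_i$ is a $K$-sample mixture from $\nu_i$. Superadditivity and Jensen's inequality give
$$G_K(\nu)\ge\mathbb E\Phi(f_1)+\mathbb E\Phi(f_0)\ge\alpha G_K(\nu_1)+(1-\alpha)G_K(\nu_0)-\log2.$$
Superadditivity also gives $G_K(\nu_1)\ge\int\mathrm{KL}(k\|p)\,d\nu_1-\log K\ge G_K^*+t$. Since $G_K(\nu_0)\ge G_K^*$, we obtain $\Delta\ge\alpha t-\log2$. $\square$

### B.3 Proof of Theorem 5.3

Proposition 5.1 gives (a)⇒(b). Inequality (2.1) and Pinsker's inequality give (b)⇒(c), and (c)⇒(d) is immediate. For (b)⇒(e), choose a realization of $\hat q$ whose divergence is at most the mean divergence.

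It remains to derive (a) from either (d) or (e). Let $\nu_n$ be the corresponding mixing laws and $q_n$ their outputs. Suppose (a) fails. Along a subsequence,
$$p_n\{K_n\rho_n\le\Lambda\}\ge c_0$$
for some $\Lambda\ge1$ and $c_0\in(0,1/2]$. Let $s_n>0$ be the smallest $c_0$-quantile of $\rho_n$ under $p_n$. Then
$$s_n\le\Lambda/K_n,\qquad p_n\{\rho_n\le s_n\}\ge c_0,\qquad p_n\{\rho_n\ge s_n\}\ge1/2.$$
Under either hypothesis of the theorem, $s_n\to0$.

Draw $k\sim\nu_n$ and $Y=\mu+Mu\sim k$. By Theorem 4.2, $\mathrm{osc}_1(k)=O_P(1)$.

**Step 1 (The kernels are wide).** We claim that
$$s_n\le O_P(1)\,p_n(\mu)\det M.\tag{B.1}$$

Under (d), Proposition 5.1 and the bound $K_ns_n\le\Lambda$ give $G_{K_n}^*+\log K_n\le\log(1/s_n)+C$. By Lemma 5.2, $\mathrm{KL}(k\|p_n)\le\log(1/s_n)+O_P(1)$. Now apply (3.2).

Under (e), the sampled component has weight at least $\eta/K_n$ with probability at least $1-\eta$. Also $q_n(Y)\le2p_n(Y)$ with probability tending to one. On these events $k(Y)\le2K_np_n(Y)/\eta$. Since $k(Y)=c\,e^{-|u|^2/2}/\det M$, (3.2) gives $1/K_n\le O_P(1)\,p_n(\mu)\det M$. This implies (B.1).

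**Step 2 (A good event).** Combine Lemma 4.1, Theorem 4.2, (3.2), (B.1) and $\mathrm{TV}(q_n,p_n)\to0$. They yield a constant $T$ and numbers $\eta_n\to0$ such that, for large $n$, the following hold together with probability at least $c_0/2$:

1. $|u|\le T$ and $\mathrm{osc}_1(k)\le T$.
2. The terms of $U_k$ of degree at least three have norm at most $\eta_n$.
3. $Y\notin\mathcal D(2,T)$.
4. $\rho_n(Y)\le s_n$ and $v_n(Y)\le T\det M$.

Call such pairs $(k,u)$ good. The pairs $(U_k-U_k(0),u)$ arising from good pairs lie in a fixed bounded set. Let $\mathcal C$ be the compact set of their subsequential limits as $n\to\infty$.

**Step 3 (The limits are strictly convex).** Let $(Q,u)\in\mathcal C$. By property 2, $Q$ has degree at most two.

Suppose $Q$ is unbounded below. Then it tends to $-\infty$ along some ray from $u$. So for some $w$ we have $Q(u+\tau w)\le Q(u)-T-1$ for all $\tau\in[1/2,1]$. This contradicts property 3 for large $n$.

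Hence $\nabla^2Q\succeq0$, and $Q$ is constant along the null space of its Hessian. If that space were nontrivial, there would be ellipsoids centred at $u$, of arbitrarily large volume, on which $|Q-Q(u)|\le1/2$. This contradicts $v_n(Y)\le T\det M$ for large $n$. Thus $\nabla^2Q\succ0$. By compactness, $cI\preceq\nabla^2Q\preceq CI$ throughout $\mathcal C$.

**Step 4 (Counting modes).** For large $n$, every good pair is uniformly close to $\mathcal C$. So $U_k$ has a critical point $u^*$ with $|u^*|\le C$ and $cI\preceq\nabla^2U_k(u^*)\preceq CI$. The point $\theta^*=\mu+Mu^*$ is then a nondegenerate local minimum of $U_n=-\log p_n$. For a fixed large $C_1$,
$$Y\in E(\theta^*):=\{y:(y-\theta^*)^\top\nabla^2U_n(\theta^*)(y-\theta^*)\le C_1\}\subset\mu+CM\mathbb B.$$
By (3.2) and property 4,
$$p_n(E(\theta^*))\le C\,p_n(\mu)\det M\le C\rho_n(Y)\le Cs_n.$$

The set $E(\theta^*)$ depends only on $\theta^*$, and by (T2) there are at most $C$ nondegenerate critical points. So on the good event, $Y$ lies in a deterministic set of $p_n$-mass at most $Cs_n$. It follows that
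$$c_0/2\le Cs_n+\mathrm{TV}(q_n,p_n)\to0,$$
a contradiction. $\square$

### B.4 Proof of Lemma 5.4

We omit the index $n$.

**Step 1 (Replacement kernels).** For $y\in A$, choose definably a kernel $(\mu(y),M(y))$ that witnesses $y\in A$. Choose $\gamma\to0$ with $p\{K\rho\le\gamma\}\to1$, and let $\sigma$ be $p$ conditioned on $A\cap\{K\rho\le\gamma\}$. Then $\sigma\le Cp$.

Draw $\vartheta\sim\sigma$ and an independent $\tau$ uniform on $[1-\delta,1]$. Put
$$k'=\mathcal N\big(\vartheta+\tau(\mu(\vartheta)-\vartheta),\,M(\vartheta)^2\big),\qquad q'=\mathbb Ek'.$$
The mean of $k'$ lies in $\mu+\delta TM\mathbb B$. By (3.1), a small fixed $\delta$ ensures $\mathrm{KL}(k'\|p)\le b+\eta/2$.

Let $Y=\vartheta+\tau(\mu-\vartheta)+Mu\sim k'$ and $S=Kq'(Y)/k'(Y)$. Since $\det M\le Cv(\vartheta)$,
$$S\le C\gamma\,e^{|u|^2/2}\,\frac{q'(Y)}{\sigma(\vartheta)}.$$
Apply Lemma 4.3 with $\zeta=(\tau,u)$. It gives $S\to0$ in probability and $\mathbb E\log(1+S)\to0$.

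**Step 2 (Negligible overlap).** Let $\hat q'$ be the average of $K$ independent copies $k_j'$ of $k'$. Fix $\Lambda>1$. At each $y$, split this average according to whether $k_j'(y)\le\Lambda Kq'(y)$.

The small terms have expected total integral $\mathbb P\{S\ge1/\Lambda\}$. By Markov's inequality, a large term occurs at a given $y$ with probability at most $1/\Lambda$. The Cauchy–Schwarz inequality therefore gives
$$\int\big(\mathbb E\sqrt{\hat q'}\big)^2\le2\,\mathbb P\{S\ge1/\Lambda\}+2/\Lambda.$$
Since $\Lambda$ is arbitrary, the left side tends to zero.

**Step 3 (Exchange).** Call $k$ bad if $\mathrm{KL}(k\|p)>b+\eta$, and let $\alpha$ be the $\nu$-mass of the bad kernels. Replace each bad $k_j$ by the independent kernel $k_j'$. This defines a new mixing law $\tilde\nu$. Let $f_0$ and $f'$ be $K^{-1}$ times the sums of the retained and the new kernels.

By superadditivity,
$$G_K(\nu)\ge\mathbb E\Phi(f_0)+\alpha(b+\eta-\log K).$$
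The inequality $\log(1+x)\le\sqrt x$ gives $\Phi(f_0+f')\le\Phi(f_0)+\Phi(f')+2\int\sqrt{f_0f'}$. As in (2.1),
$$\mathbb E\Phi(f')\le\alpha\big(b+\eta/2-\log K+\mathbb E\log(1+S)\big).$$
Finally, $f'\le\hat q'$, and $\hat q'$ is independent of $f_0$. By Step 2 and Cauchy–Schwarz, $\mathbb E\int\sqrt{f_0f'}\to0$.

Hence $G_K(\tilde\nu)\le G_K(\nu)-\alpha\eta/2+o(1)$. The optimization error of $\nu$ is $o(1)$, so $\alpha\to0$. $\square$

## Appendix C. Proofs for Section 6 (Statistical Layer)

### C.1 Reduction to the population posterior

Expand $F(X,\theta)-F(X,\theta_0)$ in an orthonormal basis of the span of its coefficients. The coordinates form a polynomial map $g$ with $R=|g|^2$, and
$$p_n\propto\exp\{-\tfrac n2g^\top\hat I_ng+\sqrt n\,S_n^\top g\}\,\varphi.$$
Here $\varphi$ is the prior, $\hat I_n\to I$ in probability, and $S_n=O_P(1)$.

Call a deterministic sequence of datasets and priors *bounded* if $\frac12I\preceq\hat I_n\preceq2I$, $S_n$ is bounded, and the priors lie in a compact set of nondegenerate Gaussians. Along such a sequence, $p_n\propto e^{-\tilde U_n}$ with
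$$cV_n-C\le\tilde U_n\le CV_n+C.\tag{C.1}$$
Define the semialgebraic function
$$v_0(\theta)=\sup\{\det M:\ \|M\|\le1,\ R\le4R(\theta)\text{ on }\theta+M\mathbb B\},\qquad\theta\notin W.$$

**Lemma C.1.** There are a rational $\lambda>0$ and an integer $m\ge1$ with $\int e^{-V_n}\asymp z_n$. Along every bounded sequence:

1. $p_n\asymp\bar p_n\asymp1/z_n$ on $\{V_n\le T\}$, for each $T$.
2. The sequences $p_n$ and $\bar p_n$ are mutually contiguous, and $V_n$ and $\log(nR)$ are tight under both.
3. Both $\log\rho_n$ and $\log\bar\rho_n$ equal $\log(v_0/z_n)+O_P(1)$.

*Proof.* **Step 1 (Monomial charts).** Put $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$. Consider the map $\theta\mapsto(\theta/\langle\theta\rangle,\,1/\langle\theta\rangle,\,v_0(\theta))$ on an open semialgebraic set of full measure where $v_0$ is continuous. The closure of its image is a compact semialgebraic set of dimension $d$. By the uniformization theorem [4, Theorem 0.1], it is the image of a compact analytic $d$-manifold under an analytic map $(x,x_0,w)$.

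Discard the components on which $(x,x_0)$ has rank below $d$ everywhere, since they cover only a null set. On the others, $\theta=x/x_0$ and $w=v_0(\theta)$ almost everywhere. Both $R$ and the Jacobian of $\theta$ are analytic functions divided by powers of $x_0$.

Simultaneous resolution of singularities ([7]; [18, Chapter 2]) makes finitely many nonzero analytic functions, together with the Jacobian of the resolution, locally monomial up to units. After splitting into orthants, we obtain finitely many maps $u\mapsto\theta(u)$ on $(0,1)^d$. They cover almost every point at least once and at most $C$ times. In the coordinates $y_i=-\log u_i$, almost everywhere,
$$\langle\theta\rangle\asymp e^{j\cdot y},\qquad R\asymp e^{-\alpha\cdot y},\qquad v_0\asymp e^{-\beta\cdot y},\qquad d\theta\asymp e^{-h\cdot y}dy.$$
The exponents are integers and $j\ge0$. Whenever $j_i=0$, we have $\alpha_i\ge0$ and $h_i\ge1$.

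Since $R(\theta_0)=0$, some coordinate has $j_i=0$ and $\alpha_i>0$. Let $\lambda$ be the least $h_i/\alpha_i$ over such coordinates in all charts, and call the minimizers *essential*. Let $m$ be the largest number of essential coordinates in one chart. Choose $N_0$ so that $\gamma_i=h_i+N_0j_i-\lambda\alpha_i$ is positive for every nonessential coordinate.

**Step 2 (A reference measure).** On the disjoint union of the charts, put
$$\omega_n(dy)=\exp\{-ne^{-\alpha\cdot y}-(h+N_0j)\cdot y\}\,dy.$$
We use a simplex representation as in [3]. In a chart with $\ell\ge1$ essential coordinates, let $y'$ collect the other coordinates and put $t=\alpha\cdot y-\log n$. Let $\xi$ be the vector of essential $\alpha_iy_i$, normalized to sum to one. Then
$$\omega_n=Cn^{-\lambda}\exp\{-e^{-t}-\lambda t-\gamma\cdot y'\}\,(\log n+t-\alpha'\cdot y')^{\ell-1}\,dt\,dy'\,d\xi$$
on the region where $\log n+t-\alpha'\cdot y'>0$.

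This chart has mass of order $n^{-\lambda}(\log n)^{\ell-1}$. After normalization, $(t,y')$ is tight and $\xi$ is uniform on the simplex. A chart with $\ell=0$ has mass $O(n^{-\lambda-\eta})$ for small $\eta>0$, because $e^{-x}\le Cx^{-\lambda-\eta}$. Thus $\omega_n$ has total mass of order $z_n$, and $\log(nR)$ and $\langle\theta\rangle$ are tight under its normalization.

**Step 3 (Comparison).** For each $c>0$, the bound $e^{-c|\theta|^2}\le C\langle\theta\rangle^{-N_0}$ and Step 2 give $\int e^{-cV_n}\le Cz_n$. Hence
$$\int_{V_n>T}e^{-\tilde U_n}\le Ce^{-cT}z_n.$$
Lift $e^{-\tilde U_n}d\theta$ to the charts by dividing mass equally among preimages. On $\{V_n\le T\}$, this lift is comparable to $\omega_n$. So its total mass is of order $z_n$, and the two normalized measures are mutually contiguous. The same argument applies to $e^{-V_n}$. This proves parts 1 and 2.

For part 3, suppose $1/T\le nR(\theta)\le V_n(\theta)\le T$. By (C.1), $V_n\le C_T$ on every ellipsoid admissible for $p_n$ at $\theta$. By equivalence of norms, a fixed contraction of that ellipsoid qualifies in the definition of $v_0(\theta)$. Conversely, $\tilde U_n$ is bounded on every qualifying ellipsoid, so a fixed contraction of it is admissible. Thus $v_n(\theta)\asymp v_0(\theta)$, and likewise for $\bar p_n$. $\square$

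### C.2 Proof of Theorem 6.1

By Lemma C.1, condition (a) of Theorem 5.3 is equivalent, along any bounded sequence, to
$$K_nv_0/z_n\to\infty\quad\text{in }\bar p_n\text{-probability}.\tag{C.2}$$

If (C.2) holds, then $G_{K_n}^*\to0$ along every bounded sequence. It therefore tends to zero in probability, and SIVI is consistent.

Conversely, suppose some fits have optimization error $O_P(1)$ and total-variation error $o_P(1)$. We can select a bounded sequence of datasets along which these errors are $O(1)$ and $o(1)$. Theorem 5.3 then gives (C.2). This argument also applies to arbitrary $K_n\ge1$ if $\bar\rho_n\to0$ in probability.

By contiguity, we may check (C.2) under the normalized $\omega_n$. Exactly the charts with $m$ essential coordinates retain positive mass. In them,
$$\log(K_nv_0/z_n)=\log(K_n/z_n)-B\log n+O_P(1),\qquad B=\sum_{i\text{ essential}}\frac{\beta_i}{\alpha_i}\,\xi_i.$$
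Let $b$ be the largest essential ratio $\beta_i/\alpha_i$ in these charts. It is the top of the support of $B$. Put $\kappa=b-\lambda$. This number is rational, and it is nonnegative because $\bar\rho_n\le C$.

If $B$ has an atom at $b$, then (C.2) is equivalent to $K_nn^{-b}/z_n\to\infty$, which is (I). This is always the case when $m=1$.

Otherwise $B<b$ almost surely, and $B$ comes arbitrarily close to $b$ with positive probability. Then (C.2) is equivalent to $\liminf\log(K_n/z_n)/\log n\ge b$, which is (II). $\square$

### C.3 Proof of Theorem 6.2

Write the prior as $\varphi_a\propto e^{\langle a,\psi\rangle}$, where $\psi(\theta)=(\theta,\theta\theta^\top)$. For a kernel $k$, put $x(k)=\int\psi\,k$. Let $\mathcal N_x$ be the possibly degenerate Gaussian with moments $x$. For fixed data,
$$\mathrm{KL}(k\|p_{n,a})=c_n(k)-\langle a,x(k)\rangle+\log Z_n(a),\tag{C.3}$$
where $c_n$ does not depend on $a$ and $Z_n(a)$ is a normalizing constant.

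Suppose the conclusion fails. By Fubini's theorem and absolute continuity, we can find a subsequence, a bounded sequence of datasets, a compact set $\mathcal A$ of natural parameters, and subsets $\mathcal A_n\subset\mathcal A$ with $|\mathcal A_n|\ge c$. For $a\in\mathcal A_n$, the fit $\nu_{n,a}$ has uniformly vanishing optimization error and $\mathrm{TV}(q_{n,a},p_{n,a})\le1-c$.

**Step 1 (The overlap measure).** Define
$$\Gamma_n(da,dk,dy)=1_{\mathcal A_n}(a)\,da\;\nu_{n,a}(dk)\;k(y)\min\Big\{1,\frac{p_{n,a}(y)}{q_{n,a}(y)}\Big\}\,dy.$$
Its mass is bounded below, and its $(a,y)$-marginal is at most $p_{n,a}(y)\,da\,dy$. Thus $V_n(y)$ is tight under $\Gamma_n$. So is $M^{-1}(y-\mu)$, which is standard Gaussian under $k$.

By (2.2), $k\{V_n\le T\}\le C(T/\int V_nk)^{1/D}$. Hence $\int V_nk$ is tight as well. Restrict $\Gamma_n$ to the set where
$$\int V_nk\le T,\qquad y\in\mu+TM\mathbb B,$$
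with $T$ so large that the mass stays bounded below. By equivalence of norms, $V_n\le C$ on these ellipsoids. By (C.1), $\mathrm{osc}_1(k)\le C$ for each of the potentials with $a\in\mathcal A$.

The triples $(a,x(k),y)$ now lie in a compact set. Along a further subsequence, their distribution converges to a nonzero measure $\Gamma$, and $\bar p_n$ converges to a law $\bar p$ on $W$. Passing to the limit gives two bounds:

- the $(a,y)$-marginal of $\Gamma$ is at most $C\,da\otimes\bar p$;
- $\Gamma\le\Lambda(da,dx)\,\mathcal N_x(dy)$ for some finite measure $\Lambda$.

**Step 2 (Monotonicity).** Let $(a,x)$ and $(a',x')$ lie in the support of the $(a,x)$-marginal of $\Gamma$, and fix $\eta>0$. For large $n$, there is $a_n\in\mathcal A_n$ within $\eta$ of $a$ whose slice of $\Gamma_n$ gives mass at least $c_\eta$ to $\{|x(k)-x|<\eta\}$. Let $b_n$ be a median of $c_n(k)$ under this restricted slice. Define $a_n'$ and $b_n'$ in the same way.

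Consider the kernels in the primed slice with $c_n(k)\le b_n'$. Their ellipsoids cover $p_{n,a_n'}$-mass at least $c_\eta/2$. These ellipsoids lie in $\{V_n\le C\}$, so by Lemma C.1 they also cover $p_{n,a_n}$-mass bounded below.

The kernels in the unprimed slice with $c_n(k)\ge b_n$ have $\nu_{n,a_n}$-mass at least $c_\eta/2$. Apply Lemma 5.4 to $p_{n,a_n}$ and use (C.3). For large $n$ this gives
$$b_n-\langle a,x\rangle\le b_n'-\langle a,x'\rangle+C\eta.$$
Interchange the two points, add the inequalities, and let $\eta\to0$. We obtain $\langle a-a',x-x'\rangle\ge0$.

**Step 3 (Contradiction).** A monotone set-valued map on a Euclidean space has at most one value outside a Lebesgue-null set [1]. Hence $x=x(a)$ holds $\Gamma$-almost everywhere, for a single-valued function $x(\cdot)$.

Since $R$ is a polynomial, a Gaussian charges $W$ only if its support is an affine subspace contained in $W$. By the two bounds in Step 1, $\Gamma$ is therefore carried by
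$$\{(a,y):\ y\in\operatorname{supp}\mathcal N_{x(a)}\subset W\}.$$
By hypothesis, this set is null for $da\otimes\bar p$. So $\Gamma=0$, a contradiction. $\square$

### C.4 Proof of Theorem 6.3

In all three cases $K_n^*\to\infty$. By Appendix C.2, the consistency statement follows once we show
$$\log(K_n^*v_0/z_n)=O_P(1)\quad\text{under }\bar p_n.\tag{C.4}$$
The last statement also requires the condition on affine subspaces. By tightness, we may take $\theta$ in a bounded set, with $\varepsilon=\sqrt{R(\theta)}\asymp n^{-1/2}$.

**Step 1 (A volume bound).** Let $E=M\mathbb B$ qualify in the definition of $v_0(\theta)$. By equivalence of norms, the linear and quadratic Taylor terms of $g$ at $\theta$ are $O(\varepsilon)$ on $E$.

Suppose a bounded linear map $\Lambda:\mathbb R^d\to\mathbb R^j$ and a bounded quadratic form $Q$ are $O(\varepsilon)$ on $E$. Suppose the $j$ singular values of $\Lambda$ are bounded below, and $Q$ is uniformly nondegenerate on $\ker\Lambda$. Then
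$$|E|\le C\varepsilon^{(d+j)/2}.\tag{C.5}$$

To see this, let $M'\mathbb B$ be the projection of $E$ onto $\ker\Lambda$. Each point of $E$ is within $O(\varepsilon)$ of its projection. So $Q=O(\varepsilon)$ on $M'\mathbb B$, which means $\|M'QM'\|=O(\varepsilon)$. Taking determinants gives $\det M'\le C\varepsilon^{(d-j)/2}$. The remaining $j$ directions contribute $C\varepsilon^j$.

**Step 2 (Curved manifolds).** On bounded sets, $R\asymp\operatorname{dist}(\cdot,W)^2$. Thus $z_n=n^{-(d-d_0)/2}$, and weak limits of $\bar p_n$ are absolutely continuous with respect to volume on $W$. An ellipsoid with tangential radii $c\sqrt\varepsilon$ and normal radii $c\varepsilon$ shows that $v_0\ge c\varepsilon^{d-d_0/2}$.

The scalar second fundamental forms of $W$ are the restrictions to its tangent spaces of the linear combinations of the $\nabla^2g_i$. By hypothesis and analyticity, one of them is nondegenerate at every point outside a closed null subset of $W$. Near such a point, (C.5) with $j=d-d_0$ gives $v_0\le C\varepsilon^{d-d_0/2}$. This proves (C.4).

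The second fundamental forms vanish on any $d_0$-dimensional affine subspace in $W$. So every affine subspace in $W$ has zero volume in $W$, as Theorem 6.2 requires.

If $W$ is compact, consider a point of each component farthest from the origin. The second fundamental form in the radial direction is definite there.

**Step 3 (Deep linear networks).** At a point of $W$, put $B_i=A_i\cdots A_1$ and $B_0=I$. Perturb $A_i$ to $B_i(I+Z_i)B_{i-1}^{-1}$. The product becomes $B_L(I+Z_L)\cdots(I+Z_1)$.

Its linear part is surjective, so $W$ is a manifold with $d_0=(L-1)H^2$ and tangent space $\{\sum_iZ_i=0\}$. On that space,
$$\operatorname{tr}\sum_{i>j}Z_iZ_j=-\tfrac12\sum_i\operatorname{tr}Z_i^2.$$
This form is the tensor product of a definite form and the trace form, so it is nondegenerate. Step 2 applies.

**Step 4 (Reduced-rank regression).** Fixed changes of basis make the true matrix $\operatorname{diag}(I_r,0)$. Let $A_1$ be the first $r$ rows of $A$, and $B_1$ the first $r$ columns of $B$. Then $A_1B_1=I_r+O(\varepsilon)$.

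In the hidden space, use the basis formed by the columns of $B_1$ and an orthonormal basis of $\ker A_1$. This change of basis and its inverse are bounded. It gives
$$A=\operatorname{diag}(I_r,A')+O(\varepsilon),\qquad B=\operatorname{diag}(I_r,B')+O(\varepsilon),\qquad A'B'=O(\varepsilon).$$

For a perturbation $(\dot A,\dot B)$ in a qualifying ellipsoid, both $\dot AB+A\dot B$ and $\dot A\dot B$ are $O(\varepsilon)$. In block notation, take
$$\Lambda=(\dot A_{11}+\dot B_{11},\ \dot B_{12}+\dot A_{12}B',\ \dot A_{21}+A'\dot B_{21}),\qquad j=2Nr-r^2,$$
and $Q=\operatorname{tr}(\dot A\dot B)_{11}+\eta\operatorname{tr}(\dot A\dot B)_{22}$. On $\ker\Lambda$,
$$Q=-\operatorname{tr}\dot A_{11}^2+\operatorname{tr}\dot A_{12}\dot B_{21}+\eta\operatorname{tr}\big(A'\dot B_{21}\dot A_{12}B'+\dot A_{22}\dot B_{22}\big).$$
This is uniformly nondegenerate for a small fixed $\eta>0$. Since $d=2NH$, (C.5) gives $v_0\le C\varepsilon^{N(H+r)-r^2/2}$.

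For the reverse bound, put $\Delta=(A'^\top A'+\varepsilon^2I)^{1/2}$. Then $\Delta B'=O(\varepsilon)$ and $\|A'\Delta^{-1}\|\le1$. Consider the perturbations satisfying
$$\dot A_{11}=O(\sqrt\varepsilon),\qquad\dot A_{11}+\dot B_{11},\ \dot A_{21},\ \dot B_{12}=O(\varepsilon),\qquad\dot A_{\cdot2}=O(1)\Delta,\qquad\dot B_{2\cdot}=\varepsilon\Delta^{-1}O(1).$$
They are bounded and change $AB$ by $O(\varepsilon)$. With small enough constants, they contain a qualifying ellipsoid whose volume is of order
$$\varepsilon^{j+r^2/2}\,(\det\Delta)^N\det(\varepsilon\Delta^{-1})^N=\varepsilon^{N(H+r)-r^2/2}.$$
Hence $v_0\asymp n^{-N(H+r)/2+r^2/4}$.

For $r\le H\le N$, the formula of Aoyagi and Watanabe [2] reads
$$\lambda=\tfrac12N(H+r)-\tfrac12\lfloor(H+r)^2/4\rfloor,$$
with $m=1$ if $H+r$ is even and $m=2$ if it is odd. This proves (C.4).

Finally, let $r\ge1$ and $H\ge2$. Every weak limit of $\bar p_n$ is invariant under $(A,B)\mapsto(AO,O^\top B)$ for $O\in SO(H)$. Suppose a limit charges an affine subspace in $W$, and take one of least dimension. Its distinct images under the group have equal mass and null intersections, so there are finitely many of them. Since $SO(H)$ is connected, the subspace is invariant. Averaging over the group shows that it contains $(0,0)$. This is impossible, because $(0,0)\notin W$ when $r\ge1$. $\square$
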